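# Removing Adam's large-batch error floor on strongly convex problems by letting the learners' momenta disagree

Claude

*Autonomous unpublished manuscript*

***Abstract*—The AAVG algorithm of Cong et al. runs several Adam learners at a constant learning rate γ, grows the batch size, and averages the weights and both Adam moments every K steps. We show that averaging the first moment can be very costly.**

We consider strongly convex objectives with Lipschitz gradient and Hessian, Gaussian gradient noise of variance σ² per sample and coordinate, and an Adam constant ε too small to stabilize the minimizer. We take β₂ close to 1 and batch sizes of order at most exp(c/(1−β₂)). For non-quadratic objectives we also require γ² to be small relative to 1−β₂.

In this regime the long-run average squared gradient norm of AAVG is Θ(γ²) under every nondecreasing batch size rule. Now suppose that the first moment is averaged separately within two equal halves of the learners, and that 2β₁+⋯+2β₁^{K−1}+β₁^K > 1. With final batch size B, the error falls to O(σ²/B) on quadratics and to O(σ²/B + γ⁴/(1−β₂)) in general. On quadratics the gain can be exponential in 1/(1−β₂). The threshold is sharp: when the sum is below 1, no grouping of the learners removes the floor.

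## I. Introduction

Periodic model averaging reduces communication in distributed training. When each learner runs Adam [12], one must also decide what to do with its moments m and v. Cong et al. [5] average both, and double the batch size, up to a cap, when validation accuracy stalls. Their aim is to avoid tuning a learning rate schedule. They report gains from this customization and from sparse communication, but their theorems concern plain stochastic gradient steps.

Later work has explored other choices. DiLoCo [8] keeps both moments local, and Chen et al. [2] share the adaptive learning rate. Cheng and Glasgow [3] prove convergence with all states averaged. Iacob et al. [10] give each state its own period, and in their analysis of momentum SGD more frequent momentum averaging permits a larger step size. These analyses give upper bounds at tuned learning rates and treat disagreement among learners as an error term. Dimlioglu et al. [7] observe that noise-driven disagreement reveals sharp directions.

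At a constant learning rate, a single Adam learner need not converge even on a quadratic (e.g., see [1]). The second moment shrinks until the minimizer becomes unstable, and oscillations then restore it. This is the adaptive edge of stability of Cohen et al. [4] (see also [9], [13]).

We show that a cluster can move this oscillation out of the averaged model. If the first moments are not all averaged, their *difference* can become unstable before the averaged model does. The learners then oscillate in opposite directions. Their gradients keep the shared second moment large, and the averaged model stays strictly stable. Whether this happens is decided by

$$\Lambda=2\beta_1+2\beta_1^2+\dots+2\beta_1^{K-1}+\beta_1^K .$$

For K=1 we have Λ=β₁<1. We have Λ>1 for every K≥2 when β₁>√2−1, and Λ<1 for every K when β₁≤1/3.

Our results concern the long-run average squared gradient norm, from any starting point and in any fixed dimension. They hold under Assumptions 1–4 and in the regime (1), which make the conditions in the abstract precise.

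- If m is averaged over all learners, or if Λ<1, the error is Θ(γ²) (Theorem 1).
- If Λ>1 and m is averaged within two equal halves, the error is O(σ²/B) on quadratics, plus O(γ⁴/(1−β₂)) in general (Theorem 2).
- If Λ>1, every partition into at least two groups has error O(σ²/B)+αγ², for any α>0 once the constant in (1) is small enough (Theorem 3). This includes not averaging m at all.

Theorem 1 extends a phenomenon known for one learner. Theorems 2 and 3 are the main contribution. We know of no earlier proof that dropping a synchronization improves the error of distributed Adam by an unbounded factor at identical hyper-parameters.

Section II gives the algorithm and assumptions, and Section III analyzes the dynamics. Sections IV and V prove the lower and upper bounds. Section VI treats the default hyper-parameters, and Section VII concludes.

## II. Model averaging with momentum groups

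### A. The algorithm

Write β=β₁∈(0,1) and δ=1−β₂. Squares, roots, quotients and inequalities of vectors are taken coordinatewise. Alg. 1 takes a fixed partition of the P learners into groups. With a single group it is AAVG with the optimizer customization of [5]. As in [3], we omit bias correction and place ε inside the root.

**Algorithm 1** AAVG with momentum groups

```
1: choose w̃_1; set m^j ← 0, v^j ← 0 for all j
2: for n = 1, 2, ... do
3:     choose the batch size B_n
4:     for j = 1, ..., P in parallel do
5:         w^j ← w̃_n
6:         repeat K times
7:             g ← gradient at w^j on a mini-batch of size B_n
8:             m^j ← β m^j + (1−β) g,   v^j ← (1−δ) v^j + δ g²
9:             w^j ← w^j − γ m^j / sqrt(v^j + ε²)
10:    w̃_{n+1} ← average of all w^j
11:    replace each v^j by the average over all learners
12:    replace each m^j by the average over its group
```

### B. Assumptions

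**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ satisfies $\mu I\preceq\nabla^2F\preceq LI$ with μ>0, and $\nabla^2F$ is ρ-Lipschitz. Its minimizer is $w^*$, and $H=\nabla^2F(w^*)$.

**Assumption 2.** A mini-batch of size B returns $\nabla F(w)$ plus fresh noise $\mathcal N(0,\sigma^2I/B)$, where σ>0.

**Assumption 3.** The integers $B_1\le B_2\le\dots\le B_{\max}$ are chosen by any rule that depends on the past. We write $B_\infty$ for their limit.

**Assumption 4.** The ratio $\omega=\epsilon/(\gamma(1-\beta))$ is positive, and $\lambda_{\max}(H)>2(1+\beta)\omega$.

Assumption 3 covers the validation rule of [5]. Assumption 4 says that ε alone does not stabilize the minimizer.

Put $\tau_n=\sigma/(\gamma(1-\beta)\sqrt{B_n})$, and fix a bound $\bar\tau\ge\tau_1$. The symbols c and C denote positive constants, and θ a constant in (0,1). They may change from line to line, and depend only on $d,K,P,\beta,\mu,L,H,\omega,\bar\tau$. We work in the regime

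$$\delta\le c_0,\qquad \rho^2\gamma^2\le c_0\,\delta,\qquad B_{\max}\le(\sigma^2/\gamma^2)\,e^{c_0/\delta},\tag{1}$$

where $c_0$ is a sufficiently small constant. On quadratics the middle condition is void.

We use the convergence metric of [5]. Let $\overline{\mathcal E}$ and $\underline{\mathcal E}$ be the upper and lower limits, as $N\to\infty$, of $\frac1N\sum_{n\le N}\mathbb E\|\nabla F(\widetilde w_n)\|^2$.

## III. Dynamics of the learners

### A. Rescaling

Let $a=\gamma(1-\beta)/\sqrt\delta$, $x=(w-w^*)/a$, and $f(x)=(F(w^*+ax)-F(w^*))/a^2$. Divide g by a and m by $(1-\beta)a$, and put $\nu=(v+\epsilon^2)/(\gamma(1-\beta))^2$. A local step becomes

$$g=\nabla f(x)+\xi,\quad m^+=\beta m+g,\quad \nu^+=(1-\delta)\nu+\delta\omega^2+g^2,\quad x^+=x-m^+/\sqrt{\nu^+}.$$

Here $\nu\ge\omega^2$ and $\xi\sim\mathcal N(0,\delta\tau_n^2I)$. The Hessian of f is κ-Lipschitz, where $\kappa=\rho a$. By (1), $\kappa^2\le c_0$ and $\tau_n^2\ge e^{-c_0/\delta}$. Up to constants,

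$$\|\nabla F(\widetilde w_n)\|^2\asymp(\gamma^2/\delta)\,\|x_n\|^2.\tag{2}$$

The subscript n refers to the start of round n. Let $X_n=\sum\|\xi\|^2$ and $G_n=\sum g^2\in\mathbb R^d$, with sums over the PK gradients of that round. Given the past, $X_n$ is distributed as $\delta\tau_n^2\chi^2_{PKd}$. For small δ,

$$\nu_{n+1}-\omega^2=(1-\delta)^K(\nu_n-\omega^2)+\Gamma_n,\qquad G_n/(2P)\le\Gamma_n\le G_n.\tag{3}$$

### B. One round

Let $\bar m$ be the mean of the $m^j$, and define

$$y=H^{1/2}x,\quad p=H^{-1/2}\bar m,\quad q^j=H^{-1/2}(m^j-\bar m),\quad u=(y,p),\quad z=(u,q).$$

The disagreement q ranges over tuples that sum to zero and are constant on groups. With one group, q=0. Put

$$S(\nu)=H^{1/2}\operatorname{diag}(\nu^{-1/2})H^{1/2},\qquad A(s)=\begin{pmatrix}1-s&-\beta s\\1&\beta\end{pmatrix},$$

and write $(\varphi(s),\psi(s))^{\mathsf T}$ for the second column of $A(s)^K$.

If ν is frozen, f is quadratic and there is no noise, then a local step is $A(S)$. A round is then the linear map

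$$\Phi(\nu):(u,q)\mapsto\big(A(S)^Ku,\ (\psi(S)q^j)_j\big).$$

Let $s_c=2(1+\beta)$ be the usual heavy-ball threshold, and let spr denote spectral radius.

**Lemma 1.**

1. *$\operatorname{spr}A(s)<1$ for $0<s<s_c$, and $\operatorname{spr}A(s)\ge1+s-s_c$ for $s\ge s_c$.*
2. *$|\psi|\le\Lambda$ on $[0,s_c]$, and $|\psi|\ge\Lambda$ on $[s_c,\infty)$.*
3. *If $s>0$ and $\varphi(s)=0$, then $|\psi(s)|=\beta^{K/2}$.*

*Proof.* $A(s)$ has trace $t=1+\beta-s$ and determinant β, so it is stable exactly when $|t|<1+\beta$. For $s\ge s_c$, its spectral radius $r\ge1$ solves $r+\beta/r=s-1-\beta$. This proves part 1.

Let $r_1,r_2$ be the eigenvalues, $h_k=\sum_{i=0}^kr_1^ir_2^{k-i}$, and $h_{-1}=0$. Then $A^K=h_{K-1}A-\beta h_{K-2}I$, so

$$\varphi=-\beta sh_{K-1},\qquad\psi=\beta(h_{K-1}-h_{K-2}).$$

For $|t|\le2\sqrt\beta$ we have $|h_k|\le(k+1)\beta^{k/2}$. For $|t|=2\sqrt\beta\cosh\alpha$ we have $h_k=\operatorname{sign}(t)^k\beta^{k/2}\sum_i\cosh((k-2i)\alpha)$, whose modulus is nondecreasing in $|t|$. At $s=s_c$ the eigenvalues are −1 and −β, which gives $|\psi|=\Lambda$. Part 2 follows.

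In part 3, $h_{K-1}=0$, so $A^K$ is a scalar matrix of determinant $\beta^K$. □

Let $S_n=S(\nu_n)$ and $b_n=\delta+\|z_n\|^2+X_n$.

**Lemma 2.** *If $\|z_n\|,\|\nu_n\|\le C$ and $X_n\le1$, then $\|\nu_{n+1}-\nu_n\|\le Cb_n$ and*

$$\|z_{n+1}-\Phi(\nu_n)z_n\|\le C\big((b_n+\kappa\|z_n\|)\|z_n\|+\sqrt{X_n}\big).\tag{4}$$

*With two groups of equal size, we also have*

$$\|u_{n+1}-A(S_n)^Ku_n\|\le C\big(b_n\|u_n\|+\kappa\|z_n\|^2+\sqrt{X_n}\big).\tag{5}$$

*Proof.* Since $\nu\ge\omega^2$, all local values of x, m and g are $O(\|z_n\|+\sqrt{X_n})$. All local values of ν are therefore within $O(b_n)$ of $\nu_n$. Together with $\|\nabla f(x)-Hx\|\le\kappa\|x\|^2$, this gives (4).

For (5), let $T(u,q)$ be the new value of u after a noiseless round on $\frac12x^{\mathsf T}Hx$, with ν evolving from $\nu_n$. The steps are Lipschitz on bounded sets, so

$$u_{n+1}=T(u_n,q_n)+O(\kappa\|z_n\|^2+\sqrt{X_n}).$$

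If u=0, the two groups start with x=0 and opposite momenta. They keep opposite (x,m) and equal ν, so $T(0,q)=0$.

The derivatives $\partial\nu^+/\partial x$ and $\partial x^+/\partial\nu$ are both $O(\|z\|)$. Hence $\partial_uT=A(S_n)^K+O(\delta+\|z\|^2)$. Integrating from 0 to $u_n$ gives (5). □

### C. The state stays bounded

The logarithmic term in the next proof follows the standard analysis of adaptive methods (e.g., see [6]).

**Lemma 3.** *For all sufficiently large n,*

$$\mathbb E\exp\Big(\frac c\delta\big(\|z_n\|+\|\sqrt{\nu_n}\|_1\big)\Big)\le e^{C/\delta}.$$

*Proof.* Index the local quantities of round n by learner j and step $k=0,\dots,K$. Write $|m|_\nu^2=\sum_im_i^2/\sqrt{\nu_i}$ and $\Delta=m/\sqrt\nu$. Define

$$E_n=f(x_n)+\frac1{2P}\sum_j|m_n^j|_{\nu_n}^2,\qquad U_n=\sum_j\|m_n^j/\sqrt{\nu_n}\|^2,\qquad R_n=\|\sqrt{\nu_n}\|_1,$$

$$\ell_n=\sum_i\log\frac{\nu_{n,i}}{\omega^2},\qquad J=\sum_{j,k}|m_k^j|^2_{\nu_k^j},\qquad D=\|G_n/\nu_{n+1}\|_1\le2Pd.$$

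*Steps.* Let $G'\le G_n$ be the sum of squared gradients of learner j up to step k of this round. Then

$$(m_k^j)^2\le\beta^k(m_n^j)^2+\frac{G'}{1-\beta},\qquad\nu_k^j\ge\frac{\nu_n+G'}2,\qquad\frac{G'}{\nu_n+G'}\le\frac{G_n}{\nu_{n+1}}.$$

Averaging within groups does not increase $\sum_j(m^j)^2$. For small δ we obtain

$$\sum_{j,k}\|\Delta_k^j\|^2\le C(U_n+D),\qquad U_{n+1}\le\theta U_n+CD.\tag{6}$$

Since $U_1=0$, all $U_n$ and all $\|\Delta_k^j\|$ are at most C.

*Second moment.* Each gradient equals $m_k^j-\beta m_{k-1}^j$, and $\nu_k^j\le C\nu_{n+1}$. Hence $\|G_n/\sqrt{\nu_{n+1}}\|_1\le CJ$. Apply $\log(s/t)\ge(s-t)/s$ and $\sqrt s-\sqrt t\le(s-t)/\sqrt s$ with $s=\nu_{n+1}$ and $t=(1-\delta)^K\nu_n$. By (3),

$$D\le C(\ell_{n+1}-\ell_n+2Kd\delta),\qquad R_{n+1}-R_n\le-\delta R_n/2+C(J+\delta).\tag{7}$$

*Energy.* Substitute $\nabla f(x)=m^+-\beta m-\xi$ in the smoothness inequality for a local step. This gives

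$$f(x^+)+\tfrac12|m^+|_{\nu^+}^2\le f(x)+\frac{\beta\,|m|_\nu^2}{2\sqrt{1-\delta}}-\frac{1-\beta}2|m^+|^2_{\nu^+}+C(\|\Delta^+\|^2+\|\xi\|^2).$$

At the end of the round, averaging the weights does not increase the mean of f.

Next replace $\nu_K^j$ by $\nu_{n+1}\ge\nu_K^j/P$. In each coordinate this increases $(m_K^j)^2/\sqrt{\nu_K^j}$ by at most

$$C(\Delta_K^j)^2\max_l\Big|\sqrt{\nu_K^j}-\sqrt{\nu_K^l}\Big|.$$

By the triangle inequality, the maximum is at most $\max_l\sum_k|g_k^j-g_k^l|$. The learners started at the same point, so this is at most $C(\sum_{l,k}\|\Delta_k^l\|+\sqrt{X_n})$. As Δ is bounded, the total increase is at most $C(\sum_{l,k}\|\Delta_k^l\|^2+X_n)$.

Finally, averaging m within groups does not increase the energy. With (6),

$$E_{n+1}-E_n\le-cJ+C(U_n+D+X_n).\tag{8}$$

*Drift.* Put $W_n=E_n+C_1U_n+c_1R_n-C_2\ell_n+C_3$. Choose $C_1$ to cancel $U_n$ in (8), then $C_2$ to cancel D, and then $c_1$ small. Choose $C_3$ so that $W_n\ge1+E_n+c_1R_n/2$. This ensures $\|z_n\|+R_n\le CW_n$. By (6)–(8),

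$$W_{n+1}-W_n\le-c(J+\delta R_n)+C(\delta+X_n).$$

The first gradient g of any learner in the round satisfies $|g|\le g^2/\sqrt{\nu_{n+1}}+\sqrt{\nu_{n+1}}$. Hence $\|g\|\le C(1+J+R_n)$. Strong convexity then gives $\sqrt{W_n}\le C(1+J+R_n+\sqrt{X_n})$, and therefore

$$W_{n+1}\le W_n-c\delta\sqrt{W_n}+C(\delta+X_n).$$

For a small constant λ>0, it follows that

$$\mathbb E[e^{\lambda W_{n+1}/\delta}\mid\text{past}]\le Ce^{-c\lambda\sqrt{W_n}}e^{\lambda W_n/\delta}\le\tfrac12e^{\lambda W_n/\delta}+e^{C/\delta}.$$

Iterating proves the lemma. □

### D. Instability does not last

A *window* is an interval I of $N=\lceil\delta^{-2}e^{c_0/\delta}\rceil$ rounds. Given η∈(0,1), a *run* is an interval of $\lceil\eta/\delta\rceil$ rounds. The proof of (c) below adapts the coupling argument that Jin et al. [11] use for saddle points.

**Lemma 4.** *Fix η, and let $c_0$ be sufficiently small depending on η. In every sufficiently late window, the following hold with probability at least $1-N^{-2}$, with C independent of η.*

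*(a) $\|z_n\|,\|\nu_n\|\le C$ and $X_n\le\eta^4$ throughout the window.*

*(b) $\sum_{n\in I'}b_n\le C(1+\delta|I'|)$ for every subinterval I′.*

*(c) Every run in the window contains a round with $\operatorname{spr}\Phi(\nu_n)<1+\eta$.*

*Proof.* We take a union bound over $O(N^2)$ events. Each has probability at most $\delta^{-1}e^{(c_0-c')/\delta}$, where $c'>0$ depends on η but not on $c_0$. This suffices when $c_0$ is small.

Lemma 3 and chi-square tails give (a). They also give $\sum_{I'}X_n\le1+C\delta|I'|$ for every I′. Summing (3) then gives $\sum_{I'}\|G_n\|_1\le C(1+\delta|I'|)$. Part (b) follows from

$$\|x_n\|^2\le C(\|G_n\|_1+X_n),\qquad\sum_j\|m_{n+1}^j\|^2\le\beta^K\sum_j\|m_n^j\|^2+C\|G_n\|_1.$$

For (c), note that the batch size is eventually constant almost surely. The probability that it changes inside the window therefore tends to zero for late windows. Below we may couple the process, from any given round, with one whose batch size is frozen.

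Suppose that (a) and (b) hold and (c) fails on some run. The sum of $b_n$ over that run is at most C. Fix a small r>0 and split the run into $O(r^{-2})$ pieces. By Lemma 2, some piece, starting at a round $n_0$ and of length $T\ge cr^2\eta/\delta$, satisfies

$$\|z_n\|\le r,\qquad\sqrt{X_n}\le r,\qquad\|\nu_n-\nu_{n_0}\|\le r\quad\text{throughout}.\tag{9}$$

It remains to bound the probability of (9), given the past at $n_0$. Here $\nu_{n_0}$ lies in the compact set $\{\omega^2\le\nu\le C:\operatorname{spr}\Phi(\nu)\ge1+\eta\}$. By a finite covering, it suffices to work near one point $\nu^\circ$ of this set.

Consider the map that advances (z,ν) by two rounds. For small δ, its derivative near $(z,\nu,\xi)=(0,\nu^\circ,0)$ is arbitrarily close to

$$(z,\nu,\xi)\mapsto M(z,\nu)+(Q\xi,0),\qquad M=\Phi(\nu^\circ)^2\oplus I.$$

Here Q is the response of the frozen linear system to noise.

The map Q is onto. Noise common to all learners in the last two steps controls u, because $e=(-s,1)^{\mathsf T}$ and $A(s)e$ have determinant $s\ne0$. Noise in the last step that sums to zero and is constant on groups controls q without changing u.

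Split the state space into invariant subspaces $V_+$ and $V_0$ of M, for eigenvalues of modulus above 1 and at most 1. The space $V_+$ is nonzero and has no ν-component. Choose norms in which M expands $V_+$ by at least $\lambda_1$ and has norm at most $\lambda_0$ on $V_0$, where $\lambda_1>\lambda_0>1$. Choose a unit noise vector h with $0\ne(Qh,0)\in V_+$.

Take two noise sequences that satisfy (9) and differ only by $th$ in the first two rounds. Let $(D_+,D_0)$ be the difference of the two states. For small r and δ, the mean value theorem shows that after two rounds

$$\|D_0\|\le\|D_+\|,\qquad\|D_+\|\ge c|t|.$$

It also shows that each further pair of rounds preserves the first inequality and multiplies $\|D_+\|$ by at least $(\lambda_0+\lambda_1)/2$. Both trajectories stay bounded, so $|t|\le Ce^{-cT}$. In this paragraph and the next, constants depend on η.

Condition on all noise orthogonal to h. The values of the remaining Gaussian coordinate that produce (9) form a set of diameter at most $Ce^{-cT}$. Its density is at most $\delta^{-1/2}e^{c_0/(2\delta)}$. Since $T\ge c/\delta$, the required bound follows. □

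We call a window *good* if (a)–(c) hold, and record three consequences.

First, let $s_1(n)\ge\dots\ge s_d(n)$ be the eigenvalues of $S_n$. On a good window they lie in $[c,L/\omega]$. By (3), $S_{n+1}\preceq(1-\delta)^{-K/2}S_n$, so

$$s_i(n+1)\le s_i(n)+C\delta.\tag{10}$$

Second, let $a_n,f_n\ge0$ and $a_n\le C$. On any subinterval of a good window,

$$a_{n+1}\le(\theta+Cb_n)a_n+f_n\quad\Longrightarrow\quad\sum a_n^2\le C\Big(1+\sum f_n^2\Big).\tag{11}$$

Indeed, by (b), a product of k consecutive factors $\theta+Cb_n$ is at most $C((1+\theta)/2)^k$ for small δ. Young's convolution inequality gives (11).

Third, Lemma 3 gives $\mathbb E\|x_n\|^4\le C$. By Cauchy–Schwarz, the event that a late window is not good contributes at most C to $\mathbb E\sum_I\|x_n\|^2$.

From now on, $I_0$ denotes the window I without its first run.

## IV. The floor under the customized optimizer

**Theorem 1.** *Let Assumptions 1–4 hold, and let (1) hold with $c_0$ sufficiently small. Suppose that there is a single group, or that Λ<1 and the partition is arbitrary. Then*

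$$c\gamma^2\le\underline{\mathcal E}\le\overline{\mathcal E}\le C\gamma^2.$$

*Proof.* Lemma 4(b) and (2) give the upper bound.

For the lower bound, fix a small constant η and consider a good window. By Lemma 1(1), Lemma 4(c) and (10), we have $s_1(n)\le s_c+C\eta$ on $I_0$. Also $S_n\succeq H/\sqrt{\max_i\nu_{n,i}}$. For small η, Assumption 4 therefore gives $\|\nu_n-\omega^2\|_1\ge c$ on $I_0$. Summing (3) yields

$$c\delta N\le\sum_{I_0}\|G_n\|_1\le C\sum_{I_0}(\|z_n\|^2+X_n).\tag{12}$$

Next we show that this activity is visible in the weights at synchronization times. Fix $\theta\in(\beta^{K/2},1)$. By Lemma 1(3) and compactness, $\psi^2\le\theta^2+C\varphi^2$ on $[c,L/\omega]$. Hence

$$\|\psi(S_n)p_n\|\le\theta\|p_n\|+C\|\varphi(S_n)p_n\|.$$

The y-component of (4) bounds $\|\varphi(S_n)p_n\|$ by $C(\|y_n\|+\|y_{n+1}\|)$ plus the right side of (4).

If there are several groups, then Λ<1, and we also take θ>Λ. For small η, Lemma 1(2) then gives $\|\psi(S_n)\|\le\theta$ on $I_0$. In either case, $a_n=\|p_n\|+\|q_n\|$ satisfies

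$$a_{n+1}\le(\theta+C\kappa+Cb_n)a_n+C(\|y_n\|+\|y_{n+1}\|+\sqrt{X_n}).$$

Since κ is small, (11) applies. Combining it with (12) and taking expectations gives

$$\mathbb E\sum_I(\|x_n\|^2+X_n)\ge c\delta N.\tag{13}$$

It remains to remove $X_n$. Call round n *calm* if $\|z_n\|\le r$ and $\|\nu_n\|\le C$, for a small constant r. In a calm round,

$$\mathbb E[\|x_{n+1}\|^2\mid\text{past}]\ge c\delta\tau_n^2.\tag{14}$$

To see this, differentiate the first coordinate of $x_{n+1}$ with respect to the first coordinate of learner 1's last noise vector. On $\{X_n\le r^2\}$ the derivative is $-\nu_{n,1}^{-1/2}/P+O(r+\delta)$, which is bounded away from zero. Condition on all other noise. For small c,

$$\Pr\big(|x_{n+1,1}|\le c\sqrt\delta\,\tau_n,\ X_n\le r^2\big)\le\tfrac14.$$

Also $\Pr(X_n>r^2)\le\frac14$ for small δ. This proves (14).

By Lemma 4, the expected number of rounds in I that are not calm is at most $C\delta N$. Moreover $\mathbb E[X_n\mid\text{past}]=PKd\,\delta\tau_n^2\le C\delta$. Therefore

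$$\mathbb E\sum_IX_n\le C\,\mathbb E\sum_I\|x_n\|^2+C\delta^2N+C.$$

With (13), this gives $\mathbb E\sum_I\|x_n\|^2\ge c\delta N$ in every late window. Now apply (2). □

In the regime (1), no batch size rule takes AAVG below order γ². The theorem includes serial Adam (P=1) and every version of Alg. 1 that communicates after each step (K=1).

## V. Letting the momenta disagree

### A. Two halves

**Theorem 2.** *Let Assumptions 1–4 hold, and let (1) hold with $c_0$ sufficiently small. If Λ>1 and there are two groups of equal size, then*

$$\overline{\mathcal E}\le C\Big(\sigma^2\,\mathbb E\frac1{B_\infty}+\frac{\rho^2\gamma^4}{1-\beta_2}\Big).$$

*For a constant batch size B, we also have $\underline{\mathcal E}\ge c\sigma^2/B$.*

*Proof.* By Lemma 1(2) and continuity, there is $\bar s<s_c$ such that $|\psi|\ge(1+\Lambda)/2$ on $[\bar s,\infty)$. Take $\eta<(\Lambda-1)/2$.

With at least two groups, every $\psi(s_i(n))$ is an eigenvalue of $\Phi(\nu_n)$. So in a good window, every run contains a round with $s_1(n)<\bar s$. By (10), for small η,

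$$cI\preceq S_n\preceq\tfrac12(\bar s+s_c)I\qquad(n\in I_0).\tag{15}$$

Thus the averaged model stays a fixed distance from its stability threshold.

For S in the convex set (15), Lemma 1(1) gives $\|A(S)^{Kk}\|\le C\theta_0^k$ for some constant $\theta_0<1$. Fix $\theta\in(\theta_0,1)$ and define

$$\|u\|_S^2=\sum_{k\ge0}\theta^{-2k}\|A(S)^{Kk}u\|^2.$$

This norm is uniformly equivalent to the Euclidean norm, and $A(S)^K$ contracts it by the factor θ. Differentiating the series shows that $\|u\|_{S'}\le(1+C\|S'-S\|)\|u\|_S$.

By Lemma 2, the sequence $a_n=\|u_n\|_{S_n}$ therefore satisfies

$$a_{n+1}\le(\theta+Cb_n)a_n+C(\kappa\|z_n\|^2+\sqrt{X_n}).$$

Apply (11), and use $\sum_I\|z_n\|^4\le C\sum_I\|z_n\|^2\le C\delta N$. The first run contributes at most C, by Lemma 4(b). So does the event that the window is not good. Hence

$$\frac1N\,\mathbb E\sum_I\|x_n\|^2\le C\Big(\frac1N+\kappa^2\delta+\frac\delta N\sum_I\mathbb E\tau_n^2\Big).$$

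Since $1/N\le\delta\tau_n^2$ and $\mathbb E[1/B_n]\to\mathbb E[1/B_\infty]$, the upper bound follows from (2).

The lower bound follows from (14), which holds for every partition, because on average at least half the rounds are calm. □

On a quadratic, take B of order $(\sigma^2/\gamma^2)e^{c_0/\delta}$. The error of AAVG then exceeds the error of the two-halves algorithm by a factor of at least $c\,e^{c_0/(1-\beta_2)}$. The two algorithms use the same learning rate, the same number of samples and the same averaging interval.

For a general F, fix ω and let γ→0, with $B=\lfloor\sigma^2/\gamma^4\rfloor$ and $\delta=c_0/\log(\gamma^{-2})$. The error is then $O(\gamma^4\log(1/\gamma))$ with two halves and $\Omega(\gamma^2)$ with one group.

### B. Arbitrary groups

Unequal or more numerous groups lack the exact cancellation in (5). The floor still shrinks by an arbitrarily large factor.

**Theorem 3.** *Let Assumptions 1–4 hold, let Λ>1, and suppose that there are at least two groups. For every α>0 there is $c_0>0$ such that (1) implies*

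$$\overline{\mathcal E}\le C\sigma^2\,\mathbb E\frac1{B_\infty}+\alpha\gamma^2,$$

*where C does not depend on α.*

*Proof.* Take η small, and take $c_0$ small enough that $\delta,\kappa\le\eta$. All constants below are independent of η.

The bound (15) and the norms $\|\cdot\|_S$ remain available. Using (4) in place of (5), we obtain on a good window

$$\sum_I\|x_n\|^2\le C\Big(1+\delta^2N+\sum_I\|z_n\|^4+\sum_IX_n\Big).$$

It suffices to prove that

$$\sum_I\|z_n\|^4\le C+C\eta\delta N.\tag{16}$$

Indeed, the theorem then follows from (2), as in Theorem 2, once η is small relative to α.

Call round n *exceptional* if $\|\psi(S_n)\|\ge1+C_1\eta$, for a large constant $C_1$. We first show that at most C runs cover the exceptional rounds.

Since ψ is a polynomial, the set $\{|\psi|>1+\eta\}$ has at most 2K components. Fix a component $\mathcal V$ and an index i. Call $s\in\mathcal V\cap[0,L/\omega]$ *deep* if $|\psi(s)|\ge1+C_1\eta$. By Lipschitz continuity, the distance from a deep point to the complement of $\mathcal V$ is at least $cC_1\eta$. For large $C_1$, this exceeds the amount by which $s_i$ can rise during a run, by (10).

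Consider the first round at which $s_i$ is deep in $\mathcal V$. By Lemma 4(c), it leaves $\mathcal V$ within one run, unless the window ends first. It must leave downward.

Afterwards it never reaches the level of the smallest deep point of $\mathcal V$. Otherwise, by (10), it would spend the entire run before first reaching that level inside $\mathcal V$, contradicting Lemma 4(c). So one run suffices for each pair $(i,\mathcal V)$.

Now put $k=\lceil1/\eta\rceil$. Suppose that rounds $n-k,\dots,n$ lie in $I_0$ and are not exceptional. By (4) and Lemma 4(a), the sequence $a_t=\|u_t\|_{S_t}+\|q_t\|$ satisfies

$$a_{t+1}\le(1+C\eta+Cb_t)a_t+C\eta^2\qquad(n-k\le t<n).$$

By Lemma 4(b), a product of at most k consecutive such factors is at most C. Hence $a_n\le C(a_t+\eta)$ for each of these t. Squaring and averaging over t gives

$$\|z_n\|^2\le\frac Ck\sum_{t=n-k}^{n-1}\|z_t\|^2+C\eta^2\le C\eta.$$

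Such rounds contribute at most $C\eta\sum_I\|z_n\|^2\le C\eta\delta N$ to (16). All other rounds lie in at most C intervals of length $C/\delta$. By Lemma 4(a) and (b), they contribute at most C. □

## VI. Discussion on hyper-parameters

Our constants are not explicit, and they depend on the dimension, on P, and on ε/γ. The theorems therefore do not certify any particular value of β₂. The next example verifies the mechanism, locally and without noise, at Adam's default moment parameters.

**Proposition 1.** *Let F be a one-dimensional strongly convex quadratic, with σ=0, P=K=2, β₁=0.9, β₂=0.999, and ε/γ sufficiently small. If m is not averaged, there is an exponentially attracting periodic orbit with $\widetilde w_n=w^*$ for all n. If m is averaged, there is no such orbit.*

*Proof.* Rescale so that H=1, and first let ω=0. Write $b=\beta_2$ and $s=(b\nu)^{-1/2}$. The set $\{x=0,\ m^1=-m^2=q\}$ is invariant, and on it a round is

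$$q^+=\beta(\beta-s)q,\qquad\nu^+=b^2\nu+s^2\beta^2q^2.$$

There is a cycle $q^+=-q$ at $s=\beta+1/\beta$ and $s^2\beta^2q^2=(1-b^2)\nu$. In the coordinates $(\log q^2,\log\nu)$, its Jacobian is

$$\begin{pmatrix}1&-(1+\beta^2)\\1-b^2&2b^2-1\end{pmatrix}.$$

The determinant $b^2+\beta^2(1-b^2)$ lies in (0,1). The trace $2b^2$ is positive and less than one plus the determinant. So this block is stable.

The transverse block, acting on $(x,\bar m)$, is

$$\big(A(\sqrt b\,s)+\operatorname{diag}(\chi,0)\big)A(s),\qquad\chi=(1-b^2)\sqrt b/\beta.$$

Its determinant is 0.8118 and its trace is −1.7900, to four decimals. It is stable because 1.7900<1.8118. By the implicit function theorem, the attracting cycle persists within the invariant set for small ω.

If m is averaged, the learners coincide. A round that starts and ends at x=0 then multiplies $|m|/\sqrt\nu$ by at most $\beta/\sqrt b<1$. So the only periodic orbit with x=0 at all synchronizations is the rest point $m=0$, $\nu=\omega^2$. By Lemma 1(1), it is unstable for small ω. □

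Theorem 1 bounds a time average at a constant learning rate. It does not rule out good individual iterates, or gains from iterate averaging or learning rate decay. Nor does it contradict the measurements in [5], which compare averaging all optimizer states with averaging none. Our upper bounds keep the averaging of v.

## VII. Conclusion and future work

In the regime (1), synchronizing Adam's first moment over all learners leaves an error of order γ² that batch growth cannot remove. When Λ>1, two equal groups with separate momenta remove it on quadratics and reduce it to $O(\gamma^4/(1-\beta_2))$ on smooth strongly convex objectives. When Λ<1, no grouping changes its order.

We leave open the borderline case Λ=1, constants that are uniform in ε and the dimension, non-convex objectives, and the variant in which the second moment also stays local.
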